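# A Two-Inequality Proof of the Greedy Guarantee for Feature Acquisition in Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature acquisition in batch asks for a small set of unobserved features, to be queried together, that makes the prediction loss small. Asgaonkar, Jain and De (2024) choose this set greedily. Their main theorem bounds its loss when the objective is partially monotone and weakly submodular, and their proof analyzes every greedy iteration. We derive the same bound, with the same constants, from two inequalities. First, the greedy set is no worse than the empty set. Second, partial monotonicity compares the empty set directly with the optimum. Weak submodularity and induction are not needed. The published statement omits a necessary condition: we show that it is false when the budget is even and the weak submodularity constant exceeds twice the budget. Our proof covers every other case, which is a strictly larger range than the original proof covers.

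## 1 Introduction

A classifier often sees only some of the features of an instance and must pay for the others. When the answers arrive slowly, as with laboratory tests, it is natural to request several features at once. Choosing the request amounts to minimizing a set function, the loss of the best model for the chosen features, under a cardinality constraint.

### 1.1 Prior work and its limitations

Asgaonkar, Jain and De (2024), henceforth AJD, proposed the method GENEX for this task. Their main theoretical result is an approximation guarantee for its selection routine, GreedyForU. The proof follows the scheme of Nemhauser, Wolsey and Fisher (1978). It compares each greedy step with an average over the optimal set, applies weak submodularity in two cases according to a sign, and unrolls the resulting recurrence. We know of no other proof of this guarantee.

That argument does not reveal which hypotheses are responsible for the bound. It also needs the multiplier in the recurrence to be nonnegative, which the theorem does not assume. Appendix B discusses further related work.

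### 1.2 Our contributions

**A proof without a recurrence.** We show that the empty set already satisfies the bound, and hence so does every set with no larger loss (Theorem 2). The idea is the minimization counterpart of a remark of Mualem and Feldman (2022): under partial monotonicity, the whole ground set is an approximate maximizer.

**The exact range of validity.** For each pair of budget and weak submodularity constant that our proof does not cover, we give an instance on which no set satisfies the bound (Proposition 3). Thus we prove the theorem for every pair for which it is true.

**A tight ratio for all parameters.** The same two inequalities give an approximation ratio with no restriction on the budget or the weak submodularity constant. GreedyForU attains this ratio in the worst case (Proposition 4).

## 2 Problem formulation

**Notations and problem setup.** We work in the setting of AJD. Features are indexed by $[n]$, and the training data are split into buckets that are treated separately. Fix a bucket $D_b$. An instance $i\in D_b$ has features $\mathbf x_i$, a label $y_i$ and observed indices $O_i\subseteq[n]$. A classifier $h_\theta$ is scored by the cross-entropy loss $\ell\ge0$. A generator $p_\phi$ draws synthetic features $\mathbf x_i'$ given $\mathbf x_i[O_i]$. With uncertainty weights $\Delta_i(U)\in[0,1]$, the cost of $U\subseteq[n]$ is

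$$
\begin{aligned}
G_F(U)=\min_{\theta,\phi}\sum_{i\in D_b}\Big[\,&\Delta_i(U)\,\ell\big(h_\theta(\mathbf x_i[O_i\cup U]),y_i\big)\\
&+(1-\Delta_i(U))\,\mathbb E_{\mathbf x_i'}\,\ell\big(h_\theta(\mathbf x_i[O_i]\cup\mathbf x_i'[U]),y_i\big)\Big].
\end{aligned}\tag{1}
$$

Our main proof uses (1) only through the fact that $G_F\ge0$. We write $G(S\mid T)=G(S\cup T)-G(T)$ for marginal values. The budget is an integer $q\ge1$, called $q_{\max}$ by AJD, and $OPT$ minimizes $G_F$ over sets of size at most $q$.

**The algorithm.** GreedyForU starts from $U=\emptyset$ and runs for at most $q$ rounds. In each round it finds a candidate feature $e\notin U$ that minimizes $G_F(e\mid U)$. It adds $e$ if this value is negative, and stops otherwise. We denote its output by $U^*$.

**Set function properties.** The following two notions are due to AJD.

**Definition 1.** Let $G:2^{[n]}\to\mathbb R_{\ge0}$.

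1. $G$ is *$(\underline m,\overline m)$-partially monotone* if $G(T)/G(S)\in[\underline m,\overline m]$ whenever $S\subseteq T$. The ratio is read as $1$ when $G(S)=0$.
2. For $\underline\gamma\le\overline\gamma$, $G$ is *$(\underline\gamma,\overline\gamma)$-weakly submodular* if all disjoint $S,T$ satisfy
$$\underline\gamma\,|G(S\mid T)|\le\sum_{u\in S}G(u\mid T)\le\overline\gamma\,|G(S\mid T)|.$$

AJD write the second condition as a ratio. We have cleared the denominator, so that the case $0/0$, which always occurs at $S=\emptyset$, imposes no condition.

**Problem statement.** Suppose that $G_F$ has both properties, and put

$$
m_F=\max\Big(\overline m,\frac{2\overline m}{\underline m}\Big),\qquad
\gamma_F=\max(\overline\gamma,-\underline\gamma),\qquad
\rho_F=\Big(1-\frac{\gamma_F}{q}\Big)^{q}.
$$

The constants are finite and $\underline m>0$, as these formulas require. Note that $\gamma_F\ge(\overline\gamma-\underline\gamma)/2\ge0$. The main theorem of AJD asserts that

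$$
G_F(U^*)\le m_F\,G_F(OPT)-\rho_F\big(m_F\,G_F(OPT)-G_F(\emptyset)\big).\tag{2}
$$

**Bottlenecks.** Let $U_j$ be the $j$-th greedy set and let $d_j=m_FG_F(OPT)-G_F(U_j)$. The original proof spends most of its effort on the recurrence $d_j\ge(1-\gamma_F/q)\,d_{j-1}$. Two issues remain after that.

*(1) Sign of the multiplier.* Iterating the recurrence preserves the direction of the inequality only when $\gamma_F\le q$.

*(2) Early stopping.* If the algorithm stops early, the exponent $|U^*|$ must be raised to $q$. This step tacitly uses $d_0\ge0$.

## 3 Proposed approach

We first state the guarantee and then describe its limits. Complete proofs are in Appendix C.

### 3.1 Comparison with the empty set

**Overview.** The inequality $d_0\ge0$ is enough on its own. The right side of (2) equals $G_F(\emptyset)+(1-\rho_F)\,d_0$, whereas the greedy loss never rises above $G_F(\emptyset)$. We can therefore discard the recurrence, and both bottlenecks with it.

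**Theorem 2 (Approximation guarantee).** *Let $G_F$ be $(\underline m,\overline m)$-partially monotone with $\underline m>0$. Let $U$ be the output of GreedyForU, or any other set with $G_F(U)\le G_F(\emptyset)$. Then*

$$
G_F(U)\le G_F(\emptyset)\le\frac{G_F(OPT)}{\underline m},\tag{3}
$$

*and for every real $\rho\le1$,*

$$
G_F(U)\le m_F\,G_F(OPT)-\rho\,\big(m_F\,G_F(OPT)-G_F(\emptyset)\big).\tag{4}
$$

*In particular, (2) holds whenever $q$ is odd or $\gamma_F\le2q$.*

Weak submodularity serves only to name the value $\rho=\rho_F$ at which (4) is read. The rule for choosing a candidate and the number of rounds play no role.

### 3.2 Characterization of the guarantee

**Range of validity.** Theorem 2 leaves out the case where $q$ is even and $\gamma_F>2q$. In that case the published statement is false, even with the best constants for the instance.

**Proposition 3.** *For every even $q\ge2$ and every $\gamma>2q$, there is an instance of (1) whose best constants in Definition 1 satisfy $\underline m>0$ and $\gamma_F=\gamma$, and on which $G_F(U)$ exceeds the right side of (2) for every $U\subseteq[n]$.*

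For example, take $n=q=2$ and

$$G_F(\emptyset)=1,\qquad G_F(\{1\})=G_F(\{2\})=\tfrac{13}{4},\qquad G_F(\{1,2\})=\tfrac14 .$$

Then $m_F=169/2$, $\gamma_F=6$ and $\rho_F=4$. Inequality (2) would bound a positive loss by $-475/8$.

**Tightness.** Inequality (3) remains valid in the exceptional range. Its ratio cannot be improved by assuming, in addition, that $\overline m=\gamma_F=1$.

**Proposition 4.** *For every $q\ge2$ and $\underline m\in(0,1)$, there is an instance of (1) that is $(\underline m,1)$-partially monotone and $(-1,0)$-weakly submodular, with $G_F(U^*)=G_F(OPT)/\underline m>0$.*

## 4 Conclusion

The greedy guarantee for feature acquisition in batch follows from comparing both the output and the optimum with the empty set. This proves it for exactly those pairs $(q,\gamma_F)$ for which it holds in general. The proof also shows that the bound certifies no improvement over acquiring nothing. By Proposition 4, a general bound that certifies an improvement must use information beyond $\underline m$, $\overline m$ and $\gamma_F$.

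# Appendix

## A Limitations

**(1)** Like the original proof, ours assumes that the algorithm evaluates $G_F$ exactly. The implementation of GENEX approximates these values.

**(2)** Propositions 3 and 4 are worst-case constructions. They say nothing about the accuracy of GENEX on real data.

## B Additional discussions on related work

**Partial monotonicity.** Mualem and Feldman (2022) studied the monotonicity ratio systematically, and they note that it also appears in Iyer's 2015 thesis. In their treatment of unconstrained maximization, they apply the definition to the pair $OPT\subseteq[n]$. We apply it to the pair $\emptyset\subseteq OPT$. What we add is the observation that this comparison already yields (2), and the determination of when (2) fails.

**Greedy recurrences.** Das and Kempe (2011) extended the classical greedy analysis through the submodularity ratio, which Elenberg et al. (2018) bounded for feature selection. Boutsidis, Liberty and Sviridenko (2015) gave a version for minimizing non-increasing functions. Neagu, Pemmaraju and Adhikari (2026) derive several guarantees for monotone maximization from a single recurrence. In these works, the hypotheses force some single element to make progress whenever a set does. A bound on $\gamma_F$ only limits $|\sum_{u\in S}G(u\mid T)|$ from above, so it forces no such progress.

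## C Proofs of all technical results

### C.1 Proof of Theorem 2

GreedyForU starts at $\emptyset$ and accepts only steps that decrease $G_F$. This gives the first inequality in (3). The second is partial monotonicity for $\emptyset\subseteq OPT$, or simply $G_F\ge0$ if $G_F(\emptyset)=0$.

Taking $S=T$ in the definition of partial monotonicity gives $\overline m\ge1$, so $m_F\ge2/\underline m$. Hence (3) gives $m_FG_F(OPT)\ge G_F(\emptyset)$. For $\rho\le1$, the right side of (4) is therefore

$$
G_F(\emptyset)+(1-\rho)\big(m_FG_F(OPT)-G_F(\emptyset)\big)\;\ge\;G_F(\emptyset)\;\ge\;G_F(U).
$$

Finally, $1-\gamma_F/q\le1$, so its $q$-th power $\rho_F$ is at most $1$ if $q$ is odd or $\gamma_F\le2q$. Taking $\rho=\rho_F$ gives (2). ∎

### C.2 Proofs of Propositions 3 and 4

These proofs are not needed for Theorem 2. Both use a folklore obstacle to greedy selection: two features that help only together. For $n\ge2$, $a\ge0$ and $0<\mu<1$, define

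$$
G(U)=g\big(|U\cap\{1,2\}|\big),\qquad g(0)=1,\quad g(1)=1+a,\quad g(2)=\mu .
$$

For $q\ge2$ we have $G(OPT)=\mu$, which is the least value of $G$ on any set.

**Realization as an instance of (1).** Extend $g$ to a positive function on $\mathbb R$, linear on $[0,1]$ and $[1,2]$ and constant on either side. Take a bucket with one instance, with $\mathbf x=(1,\dots,1)$, no observed features and a binary label $y$. The generator always returns ones, and absent features are set to zero. On input $\mathbf z$, the classifier gives $y$ the probability $\exp(-g(z_1+z_2))$, whatever the value of $\theta$. Both losses in (1) then equal $G(U)$, so $G_F=G$. The loss is constant, and hence convex, in $\theta$.

**The constants.** For $S\subseteq T$, the ratio $G(T)/G(S)$ takes the values $1$, $1+a$, $\mu$ and $\mu/(1+a)$. The best monotonicity constants are thus

$$\underline m=\frac{\mu}{1+a},\qquad\overline m=1+a.$$

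For disjoint $S,T$, let $s=\lvert S\cap\{1,2\}\rvert$ and $t=\lvert T\cap\{1,2\}\rvert$. The table lists all cases.

| $(s,t)$ | $\sum_{u\in S}G(u\mid T)$ | $\lvert G(S\mid T)\rvert$ |
|---|---|---|
| $s=0$ | $0$ | $0$ |
| $(1,0)$ | $a$ | $a$ |
| $(1,1)$ | $-(1+a-\mu)$ | $1+a-\mu$ |
| $(2,0)$ | $2a$ | $1-\mu$ |

**Proof of Proposition 3.** Since $q$ is even and $\gamma>2q$, we have $\rho:=(1-\gamma/q)^q>1$. Choose $\mu=1/\rho$ and $a=\gamma(1-\mu)/2$. By the table, the best weak submodularity constants are $(-1,\gamma)$. So $\gamma_F=\gamma$ and $\rho_F=\rho$. Moreover, $m_FG(OPT)=2(1+a)^2\ge2$. The right side of (2) is therefore

$$
1-(\rho-1)\big(m_FG(OPT)-1\big)\;\le\;2-\rho\;<\;\frac1\rho\;=\;\min_{U\subseteq[n]}G(U),
$$

where the strict inequality is equivalent to $(\rho-1)^2>0$. ∎

When $n=2$, only $S=\emptyset$ has $s=0$. The counterexample then does not depend on how $0/0$ is treated for nonempty $S$.

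**Proof of Proposition 4.** Choose $a=0$ and $\mu=\underline m$. By the computations above, $G$ is $(\underline m,1)$-partially monotone and $(-1,0)$-weakly submodular. Every singleton has marginal value $0$ at $\emptyset$, so GreedyForU returns $\emptyset$. Hence $G(U^*)=1=G(OPT)/\underline m$. ∎

## D Discussion on the assumptions

Partial monotonicity is a hypothesis both of the original theorem and of Theorem 2. AJD establish it for (1) in a separate theorem, under assumptions that include $0<\ell_{\min}\le\ell\le\ell_{\max}$ for the losses involved.

This assumption alone is enough to apply our result. Each summand of (1) is an average of losses, so every value of $G_F$ lies between $|D_b|\,\ell_{\min}$ and $|D_b|\,\ell_{\max}$. Thus $G_F$ is $(\ell_{\min}/\ell_{\max},\,\ell_{\max}/\ell_{\min})$-partially monotone, and (3) gives

$$
G_F(U^*)\le\frac{\ell_{\max}}{\ell_{\min}}\,G_F(OPT)
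$$

for every budget, with no convexity or Lipschitz condition.
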